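# VOLUME BOUNDS FOR THE MAXIMIZATION OF GLOBALLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hu, Klee and Larman showed that a δ-convex function which attains a maximum on a convex body does so near an extreme point. Here the region that must be searched is measured by its volume. Let $C$ be a compact convex body in a normed space of dimension $d\ge2$. Let $\epsilon$ be the ratio of $\delta$ to the diameter of a ball having the volume of $C$, and suppose that $\epsilon\le1$. If $d$ is even or $C$ is centrally symmetric, then a fraction at least $(1-\epsilon^2)^{d/2}$ of $C$ can be discarded, whatever the norm. Euclidean balls show that this bound cannot be improved. For nonsymmetric bodies of odd dimension, the bound is proved with $\min\{1,8^{1/d}\epsilon^2\}$ in place of $\epsilon^2$. For each individual norm, the largest fraction that must be searched is within absolute constant factors of $\min\{1,d\epsilon^2/v^2\}$, where $v$ is the volume ratio of the space.

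**Key words.** δ-convex, maximum, extreme point, Brunn–Minkowski inequality, Holditch's theorem, volume ratio

**AMS subject classifications.** 52A20, 52A40, 52A21, 46B20, 90C26

**Introduction.** A real-valued function $\varphi$ on a convex subset $C$ of a normed space is called *δ-convex* in [HKL] if

$$\varphi(y)\le\lambda\varphi(x)+(1-\lambda)\varphi(z)\tag{1}$$

whenever

$$x,z\in C,\quad 0<\lambda<1,\quad y=\lambda x+(1-\lambda)z,\quad \|x-y\|\ge\tfrac\delta2,\quad\|z-y\|\ge\tfrac\delta2.\tag{2}$$

It is *midpoint δ-convex* if this is required only for $\lambda=\frac12$, and *δ-quasiconvex* if the right side of (1) is replaced by $\max\{\varphi(x),\varphi(z)\}$.

To maximize a convex function over a compact convex body, one need only look at the extreme points, a set of volume zero. For δ-convex functions, Theorem 4.3 of [HKL] substitutes the points within distance $\delta\rho(C)$ of an extreme point. Here $\rho(C)$ is the supremum, over nonextreme $c\in C$, of the distance from $c$ to the extreme points divided by the greatest half-length of a segment in $C$ centered at $c$. We ask how much of the body such a principle can eliminate.

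There is a smallest region that serves for all δ-convex functions. It is the set $C^\delta$, introduced in [HKL], of points of $C$ that are not midpoints of segments of length $\delta$ in $C$. Let $U$ be the unit ball of the $d$-dimensional space $E$, write $|\cdot|$ for volume, and put

$$\tau(C,\delta)=\frac{|C^\delta|}{|C|},\qquad \epsilon=\epsilon(C,\delta)=\frac\delta2\left(\frac{|U|}{|C|}\right)^{1/d}.$$

Thus $\tau$ is the fraction of $C$ that cannot be excluded from the search, and $\epsilon$ measures $\delta$ against the size of $C$.

For example, if $C$ is a large disk in the Euclidean plane, then $C^\delta$ is a thin annulus. If $C$ is a large square, then $C^\delta$ consists of four quarter-disks. In both cases its area is $\pi\delta^2/4$, so $\tau=\epsilon^2$.

We prove that for $d\ge2$, for every norm, and for $\epsilon\le1$,

$$\tau(C,\delta)\le1-(1-\epsilon^2)^{d/2}\qquad\text{if $d$ is even or $C$ is centrally symmetric.}\tag{3}$$

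Equality holds for Euclidean balls. We have not decided whether (3) holds for nonsymmetric bodies of odd dimension. For these we obtain it with $\min\{1,8^{1/d}\epsilon^2\}$ in place of $\epsilon^2$. When the norm is Euclidean, we show that $\tau\le\frac d2\epsilon^2$ for all bodies and all $d\ge2$, and the constant $d/2$ is best possible. By comparison, the region supplied by Theorem 4.3 of [HKL] occupies a fraction about $2d\epsilon$ of a Euclidean ball as $\epsilon\to0$, and for other bodies it can be all of $C$ however small $\epsilon$ may be.

The effect of the norm is expressed by

$$\tau(E,\epsilon)=\sup\{\tau(C,\delta):\ C\subset E,\ \epsilon(C,\delta)=\epsilon\}.$$

Let $v(E)=(|U|/|J|)^{1/d}$ be the volume ratio of $E$, where $J$ is the ellipsoid of largest volume in $U$. For every $E$ of dimension $d\ge2$ we show that

$$\tau(E,\epsilon)\asymp\min\left\{1,\frac{d\,\epsilon^2}{v(E)^2}\right\},\tag{4}$$

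where $\asymp$ means equality up to absolute constant factors. In particular, the dimension disappears for the max norm. This reverses the comparison found in [HKL], where the largest value of $\rho(C)$ has order $d$ for the max norm and only $\sqrt d$ for the Euclidean norm.

Several classical facts are related to (3). For bodies of diameter less than $\delta$, it is the isodiametric inequality. For $C=U$, it implies Nordlander's theorem [No] that no modulus of convexity exceeds the Euclidean one. In the plane it is a relative of Holditch's theorem [Ho], according to which the midpoint of a short sliding chord of length $\delta$ cuts off area $\pi\delta^2/4$. The comparison of the areas swept by sums and by differences, which underlies both of those theorems, is also our starting point.

Sets like $C^\delta$, and δ-convex functions themselves, were studied further by Phu [Ph1], [Ph2], but we know of no earlier estimate directed at $|C^\delta|$. The closest is that of Bárány and Larman [BL] for the set of points $c$ at which $C\cap(2c-C)$ has small volume. That volume is at most $\epsilon^d|C|$ when $c\in C^\delta$, so their results yield $\tau\le c(d)\epsilon^{2d/(d+1)}$. (See [MG] for recent work on sums restricted by such a volume condition.) An inequality with exponent $2/d$ for restricted sums was proved by Szarek and Voiculescu [SV]. They assume that the admissible pairs have large product measure, whereas our restriction is on the difference of the pair.

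The sections are: 1. Maxima; 2. Sums and differences in the plane; 3. Even dimensions; 4. Odd dimensions; 5. Estimation of $\tau(E,\epsilon)$.

## 1. Maxima

STANDING HYPOTHESES: $E$ is a normed space of finite dimension $d\ge2$, and $\delta>0$. A *body* is a compact convex set with nonempty interior. Volumes of sections are taken in the dimension of the section. The Euclidean norm of $\mathbb R^d$ is $\|\cdot\|_2$, and $t_+=\max\{t,0\}$.

The Brunn–Minkowski and Prékopa–Leindler inequalities, and the formula for mixed areas, are used as in [Sc]. Note that $C\setminus C^\delta$ is compact.

The first result explains why $C^\delta$ is the set to be measured. It is essentially contained in Theorem 1.1 and the proof of Theorem 4.3 of [HKL].

**1.1 THEOREM.** *If a δ-quasiconvex or midpoint δ-convex function attains a maximum on a body $C$, then it does so at a point of $C^\delta$. Conversely, each point of $C^\delta$ is the only maximizer of some continuous δ-convex function on $C$.*

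*Proof.* Let $Z$ be the set of maximizers, and suppose that $Z$ misses $C^\delta$.

In the δ-quasiconvex case, choose $q\in Z$ so that the smallest face $F$ of $C$ containing $q$ has least dimension. Extend a segment of length $\delta$ centered at $q$ to a maximal segment in $C$. One of its ends belongs to $Z$. Both ends lie in the relative boundary of $F$, and this contradicts the choice of $q$.

In the midpoint δ-convex case, each $q\in Z$ admits an $h$ with $\|h\|=\delta/2$ and $q\pm h\in C$, and then both $q+h$ and $q-h$ belong to $Z$. With respect to an auxiliary Euclidean norm, one of them has squared norm at least $\|q\|_2^2+\|h\|_2^2$. Since $\|h\|_2$ is bounded away from zero, repetition contradicts the boundedness of $C$.

For the converse, let $q\in C^\delta$. As $C^\delta$ is relatively open in $C$, there is a continuous $\varphi\ge0$ that vanishes outside $C^\delta$ and has $q$ as its only maximizer. Condition (2) forces $y\notin C^\delta$, so (1) holds. □

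**1.2 REMARK.** The $\delta\rho(C)$-neighborhood of the extreme points admits no bound like (3). In Euclidean space, take an ellipsoid with one semiaxis $\delta/4$ and all others $L$. Inscribe a polytope $C$ whose vertices include the ends of the axes and come within $\delta/4$ of every boundary point of the ellipsoid. Each point of $C$ is then within $\delta/2$ of a vertex, and $\rho(C)\ge1$ by Theorem 3.6 of [HKL]. Thus the neighborhood contains $C$, although $\epsilon(C,\delta)\to0$ as $L\to\infty$.

## 2. Sums and differences in the plane

Let $A,B$ be compact convex subsets of $\mathbb R^d$, and let $M,K$ be Borel sets. We say that $(M,K)$ *covers* $(A,B)$ if

$$\frac{x+y}2\in M\quad\text{or}\quad\frac{x-y}2\in K\qquad\text{for all }x\in A,\ y\in B.$$

The connection with our problem is that

$$\left(C\setminus C^\delta,\ \tfrac\delta2U\right)\ \text{covers}\ (C,C).\tag{5}$$

Two different sets $A$ and $B$ are allowed because we shall have to compare different sections of $C$.

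**2.1 LEMMA.** *If $(M,K)$ covers $(A,B)$ in $\mathbb R^2$, then*

$$\sqrt{|A||B|}\le|M|+|K|.$$

*Proof.* We may suppose that $A$ and $B$ have positive area. The hypothesis passes to subsets of $A$ and $B$. By approximation from within, we may therefore take them to be polygons, with no edge of $A$ parallel to an edge of $B$. We may also suppose that $|A|\ge|B|$, for interchanging $A$ and $B$ merely replaces $K$ by $-K$.

Let $e$ and $f$ be edges of $A$ and $B$. The rule $x+y\mapsto x-y$, for $x\in e$ and $y\in f$, is an area-preserving affine bijection of the parallelogram $e+f$ onto the parallelogram $e-f$. It carries points outside $2M$ into $2K$. Hence

$$|e+f|\le|2M\cap(e+f)|+|2K\cap(e-f)|.$$

Let $p_\pm(z)$ be the number of pairs $(e,f)$ for which $z\in e\pm f$, and let

$$S=\sum_{e,f}|e+f|=\int p_+=\int p_-.$$

Summation gives

$$S\le\int_{2M}p_++\int_{2K}p_-.\tag{6}$$

The function $p_\pm$ is positive exactly on $G_\pm=\partial A\pm\partial B$. If $z$ is not on the boundary of any of the parallelograms, then the closed curves $\partial A$ and $z\mp\partial B$ meet transversally in $p_\pm(z)$ points, and this number is even. Thus $p_\pm\ge2$ almost everywhere on $G_\pm$. For each Borel set $X$ it follows that

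$$\int_Xp_\pm\le S-2|G_\pm\setminus X|\le S-2|G_\pm|+2|X|.$$

Substituting in (6), we obtain

$$4(|M|+|K|)\ge|G_+|+|G_-|-\tfrac12S.\tag{7}$$

If $z\in(A\pm B)\setminus G_\pm$, then $A$ and $z\mp B$ meet but their boundaries do not. One of them lies in the interior of the other, and since $|A|\ge|B|$, the point $z$ belongs to

$$H_\pm=\{z:\ z\mp B\subset A\}.$$

Now $H_\pm\mp B\subset A$, so the Brunn–Minkowski inequality gives $|H_\pm|\le(\sqrt{|A|}-\sqrt{|B|})^2$. This is also true when $H_\pm$ is empty. Consequently

$$|G_\pm|\ge|A\pm B|-\left(\sqrt{|A|}-\sqrt{|B|}\right)^2.\tag{8}$$

Finally, let $\ell_e$ and $n_e$ be the length and outer unit normal of $e$, and let $h_B$ be the support function of $B$. The formula for mixed areas says that

$$|A\pm B|=|A|+|B|+\sum_e\ell_eh_B(\pm n_e).$$

The projections of the edges of $B$ on the line $\mathbb Rn_e$ cover the projection of $B$ twice. Therefore $\sum_f|e+f|=2\ell_e\big(h_B(n_e)+h_B(-n_e)\big)$, and

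$$|A+B|+|A-B|=2|A|+2|B|+\tfrac12S.\tag{9}$$

From (7), (8) and (9),

$$4(|M|+|K|)\ge2|A|+2|B|-2\left(\sqrt{|A|}-\sqrt{|B|}\right)^2=4\sqrt{|A||B|}.\qquad\square$$

**2.2 COROLLARY.** *Suppose that $(M,K)$ covers $(C,C)$ in $\mathbb R^d$. If $P$ is a translate of a two-dimensional subspace $F$, then*

$$|(C\setminus M)\cap P|\le|K\cap F|.$$

*Proof.* Translating $C$ and $M$ together, we may suppose that $P=F$. Then $(M\cap C\cap F,\ K\cap F)$ covers $(C\cap F,\ C\cap F)$, and Lemma 2.1 applies. □

## 3. Even dimensions

The dimension will be raised two units at a time. To make the inequalities suitable for integration, we use the identity

$$\left(a^{1/s}+b^{1/s}\right)^s=\inf_{0<\lambda<1}\left\{\lambda^{1-s}a+(1-\lambda)^{1-s}b\right\}\qquad(a,b\ge0,\ s\ge1).\tag{10}$$

Here "$\le$" follows from the convexity of $t^s$. Equality is obtained by taking $\lambda:(1-\lambda)=a^{1/s}:b^{1/s}$, or by a limit when $ab=0$.

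Let $(I_n)$ denote the assertion that whenever $(M,K)$ covers $(A,B)$ in $\mathbb R^{2n}$,

$$\sqrt{|A||B|}\le\lambda^{1-n}|M|+(1-\lambda)^{1-n}|K|\qquad\text{for all }0<\lambda<1.$$

For a Borel set $X\subset\mathbb R^j\times\mathbb R^k$ and for $t>0$, write

$$X_a=\{x\in\mathbb R^k:(a,x)\in X\},\qquad X[t]=\{a\in\mathbb R^j:|X_a|\ge t\}.$$

The set $X[t]$ is Borel, and Fubini's theorem gives

$$\int_0^\infty|X[\alpha t]|\,dt=\alpha^{-1}|X|\qquad(\alpha>0).\tag{11}$$

If $X$ is compact and convex, then so is $X[t]$ (it may be empty), because $|X_a|^{1/k}$ is concave and upper semicontinuous on the projection of $X$.

**3.1 LEMMA.** *Suppose that $(I_n)$ holds and that $(M,K)$ covers $(A,B)$ in $\mathbb R^j\times\mathbb R^{2n}$. Then for $s,t>0$ and $0<\lambda<1$, the pair*

$$\left(M\big[\lambda^n\sqrt{st}\,\big],\ K\big[(1-\lambda)^n\sqrt{st}\,\big]\right)$$

*covers $(A[s],B[t])$ in $\mathbb R^j$.*

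*Proof.* Let $a\in A[s]$ and $b\in B[t]$, and put $c=(a+b)/2$ and $h=(a-b)/2$. Since $(M_c,K_h)$ covers $(A_a,B_b)$, we have

$$\sqrt{st}\le\lambda^{1-n}|M_c|+(1-\lambda)^{1-n}|K_h|.$$

Hence $|M_c|\ge\lambda^n\sqrt{st}$ or $|K_h|\ge(1-\lambda)^n\sqrt{st}$. □

**3.2 THEOREM.** *If $d$ is even and $(M,K)$ covers $(A,B)$ in $\mathbb R^d$, then*

$$(|A||B|)^{1/d}\le|M|^{2/d}+|K|^{2/d}.$$

*Proof.* By (10), it suffices to prove $(I_n)$ for all $n\ge1$. Lemma 2.1 is $(I_1)$. Assume $(I_n)$, let $(M,K)$ cover $(A,B)$ in $\mathbb R^2\times\mathbb R^{2n}$, and fix $\lambda$. For $t>0$ define

$$f(t)=|A[t]|,\qquad g(t)=|B[t]|,\qquad w(t)=|M[\lambda^nt]|+|K[(1-\lambda)^nt]|.$$

Lemmas 3.1 and 2.1 show that $w(\sqrt{st})\ge\sqrt{f(s)g(t)}$ for all $s,t>0$.

We use the multiplicative form of the Prékopa–Leindler inequality (cf. [B1]), obtained by applying the usual form to $e^xf(e^x)$, $e^xg(e^x)$ and $e^xw(e^x)$. It gives

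$$\left(\int_0^\infty f\ \int_0^\infty g\right)^{1/2}\le\int_0^\infty w.$$

By (11), this says that $\sqrt{|A||B|}\le\lambda^{-n}|M|+(1-\lambda)^{-n}|K|$, which is $(I_{n+1})$. □

When $K$ is empty, Theorem 3.2 reduces to the multiplicative Brunn–Minkowski inequality.

## 4. Odd dimensions

The induction cannot begin on the line, where $\tau=\epsilon$ for $\epsilon\le1$ and (3) is false. We begin in $\mathbb R^3$ instead.

For a body $L$ with the origin in its interior, let $\|\cdot\|_L$ be its gauge function. Gardner [Ga] proved that each body $D=-D$ in $\mathbb R^3$ is an intersection body. That is, its radial function is the spherical Radon transform of a finite nonnegative measure $\nu$ on $S^2$. In polar coordinates, this says that

$$\int_X\frac{dx}{\|x\|_D}=\int_{S^2}|X\cap u^\perp|\,d\nu(u)\qquad\text{for every Borel }X\subset\mathbb R^3.\tag{12}$$

Our use of (12) follows Lutwak's treatment [Lu] of the Busemann–Petty problem.

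**4.1 LEMMA.** *If $(M,K)$ covers $(C,C)$ in $\mathbb R^3$, then*

$$|C|^{2/3}\le|M|^{2/3}+\theta|K|^{2/3},$$

*where $\theta=1$ if $C$ is centrally symmetric and $\theta=2$ in general.*

*Proof.* We may suppose that $C$ is a body, that $M\subset C$, and that the origin is interior to $C$. If $C$ has a center, take it as origin. Let $D=\operatorname{conv}(C\cup-C)$. In the symmetric case $D=C$. In general, a theorem of Rogers and Shephard [RS] says that $|\operatorname{conv}(C\cup-C)|\le2^d|C|$ for each $d$-dimensional body containing the origin. Thus $|D|\le\theta^3|C|$ in both cases.

For any body $L\subset\mathbb R^3$ with the origin in its interior, and any Borel set $X$,

$$\int_X\frac{dx}{\|x\|_L}=\int_0^\infty|X\cap t^{-1}L|\,dt\le\int_0^\infty\min\{|X|,t^{-3}|L|\}\,dt=\tfrac32|L|^{1/3}|X|^{2/3},\tag{13}$$

with equality for $X=L$. Let $N=C\setminus M$. By Corollary 2.2, $|N\cap u^\perp|\le|K\cap u^\perp|$ for all $u$. Using in turn (13), the inclusion $C\subset D$, (12), and (13) again, we obtain

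$$\tfrac32|C|-\tfrac32|C|^{1/3}|M|^{2/3}\le\int_N\frac{dx}{\|x\|_C}\le\int_N\frac{dx}{\|x\|_D}\le\int_K\frac{dx}{\|x\|_D}\le\tfrac32\theta|C|^{1/3}|K|^{2/3}.\qquad\square$$

When $K$ is a small Euclidean ball, the factor 2 can be removed to first order.

**4.2 LEMMA.** *Suppose that $(M,K)$ covers $(C,C)$ in $\mathbb R^3$, where $K$ is empty or is a Euclidean ball of radius $r\ge0$ about the origin. Then for each $\eta>0$,*

$$\left(1-\tfrac\eta2\right)|C|\le|M|+\eta^{-1/2}|K|.$$

*Proof.* Let $N=C\setminus M$, and take $r=0$ if $K$ is empty. By Corollary 2.2, each plane section of $N$ has area at most $\pi r^2$. We may suppose that $|N|>0$, and then $r>0$.

Let $b$ be the centroid of $N$, and let $H$ be any supporting plane of $C$. The part of $N$ within distance $t$ of $H$ has volume at most $\pi r^2t$. Hence

$$\operatorname{dist}(b,H)=\frac1{|N|}\int_N\operatorname{dist}(x,H)\,dx\ge\frac1{|N|}\int_0^\infty(|N|-\pi r^2t)_+\,dt=\frac{|N|}{2\pi r^2}.$$

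Thus $C$ contains a ball of radius $|N|/(2\pi r^2)$. Comparison of volumes, followed by the inequality of arithmetic and geometric means, gives

$$|C|-|M|\le|N|\le2\pi r^2\left(\frac{3|C|}{4\pi}\right)^{1/3}=\tfrac32|C|^{1/3}|K|^{2/3}\le\tfrac\eta2|C|+\eta^{-1/2}|K|.\qquad\square$$

**4.3 THEOREM.** *Suppose that $d=2n+3$ with $n\ge0$, that $C$ is a body in $\mathbb R^d$, and that $(M,K)$ covers $(C,C)$.*

(i) *If $C$ is centrally symmetric, then $|C|^{2/d}\le|M|^{2/d}+|K|^{2/d}$.*

(ii) *In general, $|C|^{2/d}\le|M|^{2/d}+8^{1/d}|K|^{2/d}$.*

(iii) *If $K$ is a closed Euclidean ball about the origin and $|K|=\epsilon^d|C|$ with $0<\epsilon<1$, then*

$$|M|\ge\left(1-\tfrac32\epsilon^2\right)(1-\epsilon^2)^n|C|.$$

*Proof.* With $\theta$ as in Lemma 4.1, we claim that for $0<\lambda<1$,

$$|C|\le\lambda^{-n-1/2}|M|+(1-\lambda)^{-n-1/2}\theta^{3/2}|K|.\tag{14}$$

Under the hypothesis of (iii), we claim also that for $\eta>0$,

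$$\left(1-\tfrac\eta2\right)|C|\le\lambda^{-n}|M|+\eta^{-1/2}(1-\lambda)^{-n}|K|.\tag{15}$$

For $n=0$, these follow from Lemma 4.1 with (10), and from Lemma 4.2.

For $n\ge1$, write $\mathbb R^d=\mathbb R^3\times\mathbb R^{2n}$. By Theorem 3.2 and Lemma 3.1, the pair $(M[\lambda^nt],\ K[(1-\lambda)^nt])$ covers $(C[t],C[t])$ for each $t>0$. If $C$ is centrally symmetric, so is $C[t]$. Hence Lemma 4.1 and (10) give

$$|C[t]|\le\lambda^{-1/2}|M[\lambda^nt]|+(1-\lambda)^{-1/2}\theta^{3/2}|K[(1-\lambda)^nt]|.$$

Integration by means of (11) proves (14). Under the hypothesis of (iii), each set $K[s]$ is empty or is a ball about the origin, so (15) follows in the same way from Lemma 4.2.

Minimizing the right side of (14) by means of (10), we obtain

$$|C|^{2/d}\le|M|^{2/d}+\theta^{3/d}|K|^{2/d}.$$

This proves (i) and (ii). For (iii), take $\eta=1-\lambda=\epsilon^2$ in (15). The last term becomes $\epsilon^2|C|$, and the stated inequality results. □

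## 5. Estimation of $\tau(E,\epsilon)$

We first collect the bounds that follow from the preceding sections, together with the example that limits them.

**5.1 THEOREM.** *Let $C$ be a body in $E$, and let $\epsilon=\epsilon(C,\delta)$.*

(i) *If $d$ is even or $C$ is centrally symmetric, then*

$$\tau(C,\delta)\le1-(1-\epsilon^2)_+^{d/2}.$$

*Equality holds, for all $d\ge2$ and all $\delta$, when $E$ is Euclidean and $C$ is a ball.*

(ii) *In all cases, $\tau(C,\delta)\le1-(1-8^{1/d}\epsilon^2)_+^{d/2}$.*

(iii) *If $E$ is Euclidean, then $\tau(C,\delta)\le\frac d2\epsilon^2$. For no $d\ge2$ can the constant $d/2$ be reduced.*

*Proof.* In (5), we have $|M|=(1-\tau(C,\delta))|C|$ and $|K|=\epsilon^d|C|$. The inequalities in (i) and (ii) therefore follow from Theorems 3.2 and 4.3.

In the Euclidean ball of radius $R$ about the origin, a longest segment centered at $c$ has half-length $(R^2-\|c\|_2^2)^{1/2}$, by the parallelogram law. Thus

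$$C\setminus C^\delta=\{c:\|c\|_2^2\le R^2-\delta^2/4\}.$$

Since $\epsilon=\delta/(2R)$, equality holds in (i).

The bound in (iii) is trivial unless $\frac d2\epsilon^2<1$. In that case it follows by Bernoulli's inequality from (i) when $d$ is even, and from Theorem 4.3(iii) when $d$ is odd. Its sharpness is seen by letting $\epsilon\to0$ for a ball. □

For norms with large volume ratio, these bounds can be improved by applying Lemma 2.1 to a suitable two-dimensional projection.

**5.2 LEMMA.** *Suppose that $P$ is a linear map of $E$ onto $\mathbb R^2$ with $P(U)\subset[-1,1]^2$. Let $X$ be uniformly distributed in a body $C$, and let $f$ be the density of $PX$. Then*

$$\tau(C,\delta)\le\delta^2\sup f.$$

*Proof.* Choose coordinates in which $P$ is the projection of $\mathbb R^2\times\mathbb R^{d-2}$ on its first factor. Let $M=C\setminus C^\delta$ and $Q=[-\delta/2,\delta/2]^2$. When $d=2$, the pair $(M,Q)$ covers $(C,C)$ and the assertion follows from Lemma 2.1.

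Suppose that $d>2$, so that $f(a)=|C_a|/|C|$. Let $a,b\in C[t]$ with $(a-b)/2\notin Q$. Each point over $a$ is at distance greater than $\delta$ from each point over $b$, and hence

$$M_{(a+b)/2}\supset\tfrac12(C_a+C_b).$$

By the Brunn–Minkowski inequality, $(a+b)/2\in M[t]$. Thus $(M[t],Q)$ covers $(C[t],C[t])$, and Lemma 2.1 gives $|C[t]|\le|M[t]|+\delta^2$. Integrating over $0<t<|C|\sup f$, we obtain $|C|\le|M|+\delta^2|C|\sup f$. □

From now on, identify $E$ with $\mathbb R^d$ so that the largest ellipsoid $J$ in $U$ is the Euclidean unit ball. By John's theorem (see [B2]), there are contact points $u_i\in\partial J\cap\partial U$ and numbers $c_i>0$ such that

$$\sum_ic_iu_iu_i^T=I,\qquad\sum_ic_i=d.\tag{16}$$

A hyperplane supporting $U$ at $u_i$ also supports $J$ there, so $|\langle x,u_i\rangle|\le\|x\|$ for all $x$.

**5.3 LEMMA.** *If $X$ is uniformly distributed in a body $C$ of volume $R^d|J|$, then there is a map $P$ as in Lemma 5.2 for which*

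$$\big(\det\operatorname{Cov}(PX)\big)^{1/2}\ge\frac{R^2}{3d}.$$

*Proof.* Let $\Sigma=\operatorname{Cov}(X)$. We recall the standard fact that

$$(\det\Sigma)^{1/d}\ge\frac{R^2}{d+2}.\tag{17}$$

Indeed, after a volume-preserving affine map, $X$ has mean zero and $\Sigma=\sigma I$. Then $d\sigma$ is the mean of $\|x\|_2^2$ over $C$, which is at least its mean $dR^2/(d+2)$ over the ball $RJ$ of the same volume.

Return to the coordinates of (16). Let $P_{ij}x=(\langle x,u_i\rangle,\langle x,u_j\rangle)$, and put

$$\Delta_{ij}=\det\operatorname{Cov}(P_{ij}X)=\langle\Sigma u_i,u_i\rangle\langle\Sigma u_j,u_j\rangle-\langle\Sigma u_i,u_j\rangle^2.$$

If $\sigma_1,\dots,\sigma_d$ are the eigenvalues of $\Sigma$, then (16) and the inequality of arithmetic and geometric means give

$$\sum_{i,j}c_ic_j\Delta_{ij}=(\operatorname{tr}\Sigma)^2-\operatorname{tr}(\Sigma^2)=\sum_{k\ne l}\sigma_k\sigma_l\ge d(d-1)(\det\Sigma)^{2/d}.$$

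Since $\sum_{i,j}c_ic_j=d^2$, it follows from (17) that for some $i,j$,

$$\Delta_{ij}^{1/2}\ge\left(\frac{d-1}d\right)^{1/2}\frac{R^2}{d+2}\ge\frac{R^2}{3d}.$$

The map $P_{ij}$ sends $U$ into $[-1,1]^2$, and it is onto because $\Delta_{ij}>0$. □

**5.4 THEOREM.** *There is an absolute constant $\gamma$ such that for every normed space $E$ of dimension $d\ge2$ and every $\epsilon>0$,*

$$\frac13\min\left\{1,\frac{d\epsilon^2}{v(E)^2}\right\}\le\tau(E,\epsilon)\le\min\left\{1,\frac{\gamma\,d\epsilon^2}{v(E)^2}\right\}.$$

*The lower bound is already met by a dilate of the largest ellipsoid in the unit ball.*

*Proof.* Write $v=v(E)$. If $|C|=R^d|J|$ and $\epsilon(C,\delta)=\epsilon$, then

$$\frac{\delta}{2R}=\frac\epsilon v.\tag{18}$$

There is an absolute constant $\beta$ such that each log-concave probability density $f$ on $\mathbb R^2$, with covariance matrix $\Gamma$, satisfies $\sup f\le\beta(\det\Gamma)^{-1/2}$. (The case $\Gamma=I$ is in [LV, §5], and the general case follows by an affine change of variables.) For the map $P$ of Lemma 5.3, the density of $PX$ is log-concave by the Brunn–Minkowski inequality. Lemmas 5.2 and 5.3 now give

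$$\tau(C,\delta)\le\frac{3\beta d\,\delta^2}{R^2}=\frac{12\beta\,d\epsilon^2}{v^2}.$$

For the lower bound, let $C=RJ$ with $R$ determined by (18). Since $\|\cdot\|\le\|\cdot\|_2$, the set $C^\delta$ contains each $c\in C$ for which $\|c\|_2^2>R^2-\delta^2/4$. With $x=d\epsilon^2/v^2$, it follows that

$$\tau(C,\delta)\ge1-\left(1-\frac{\epsilon^2}{v^2}\right)_+^{d/2}\ge1-e^{-x/2}\ge(1-e^{-1/2})\min\{1,x\}\ge\tfrac13\min\{1,x\}.\qquad\square$$

Let $\mathbb R_p^d$ denote $\mathbb R^d$ with the $\ell_p$-norm.

**5.5 COROLLARY.** *Uniformly in $d\ge2$, $p$ and $\epsilon$,*

$$\tau(\mathbb R_p^d,\epsilon)\asymp\begin{cases}\min\{1,d\epsilon^2\}&\text{for }1\le p\le2,\\[2pt] \min\{1,d^{2/p}\epsilon^2\}&\text{for }2\le p\le\infty.\end{cases}$$

*Proof.* Here $|U|=(2\Gamma(1+1/p))^d/\Gamma(1+d/p)$, with $\Gamma$ now the gamma function, so $|U|^{1/d}\asymp d^{-1/p}$. By symmetry, the largest ellipsoid in $U$ is the Euclidean ball of radius $\min\{1,d^{1/2-1/p}\}$. Hence $v(\mathbb R_p^d)\asymp\max\{1,d^{1/2-1/p}\}$, and Theorem 5.4 applies. □

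The case of (3) left open here would follow from a single statement in three dimensions. If Lemma 4.1 holds with $\theta=1$ for all bodies in $\mathbb R^3$, then the proof of Theorem 4.3 gives (3) for all bodies in every dimension $d\ge2$.
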